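\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title{Single-Copy Conversion between Typical Ground States of Gapped Equivariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One ground state of a disordered equivariant system can be used to predict few-body properties at other values of the disorder. We ask whether it can be turned into the other ground states themselves. We consider finite-range Hamiltonians on a periodic $D$-dimensional lattice of $n$ sites that are linear in a fixed number of unknown constants and have a unique, uniformly gapped ground state for all values of the disorder. For all but a vanishing fraction of pairs $x,y$ of known disorder realizations, we construct a quantum channel, independent of the unknown constants, that maps one copy of the ground state at $x$ to the ground state at $y$. Its trace-norm error on the entire lattice is $\exp[-\Omega((\log n)^{1/(D+1)})]$. In contrast, measuring the copy and preparing a state from the outcome leaves a constant error on every connected family that contains two well distinguishable ground states.
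\end{abstract}

\maketitle

\section{Introduction}

Ground states are expensive to prepare, so it matters how much can be obtained from each one. Within a gapped phase, data from ground states of a Hamiltonian $H(x)$ at random parameters $x$ provably suffice to predict local observables at new parameters \cite{Huang}. The number of training states was reduced to logarithmic in the system size \cite{Lewis,Onorati}, and then to a constant \cite{SB1,Wanner}. \v{S}m\'id and Bondesan \cite{SB2} observed that in a system equivariant under translations, the translates of one ground state already form a training set. They concluded that one ground state suffices to predict few-body observables, with an average error that vanishes in the thermodynamic limit.

These methods output classical predictions of few-body quantities. Such predictions do not supply a state for a subsequent experiment. They also do not control global quantities, since two states can be close on every small region and still be orthogonal.

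In this Letter we ask whether one ground state can be \emph{converted} into another. We are given a single copy of the ground state at $x$, together with $x$ and a new parameter vector $y$. We must produce the ground state at $y$, on the whole lattice, without knowing the coupling constants of the Hamiltonian. Learning them first does not work. A measurement of $n$ sites determines a constant to precision of order $n^{-1/2}$, and an error of that size changes the global fidelity by a constant.

Conversion is nevertheless possible. \textit{For finite-range equivariant systems with a fixed number of unknown constants and a unique, uniformly gapped ground state, typical ground states can be converted into one another with vanishing error}. One channel works for all such Hamiltonians at once, in whichever phase they lie. In statistical language, typical disorder realizations are asymptotically equivalent experiments in the sense of Le Cam. We do not need the state to determine its Hamiltonian, as in \cite{QiRanard}, or access to the dynamics, as in \cite{Farhi,Wada}. Compared with \cite{SB2}, the input is one copy and the output is the entire state. Our class is narrower, however: Ref.~\cite{SB2} also allows power-law interactions and a general unknown dependence on $x$.

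The closest earlier results concern quantum local asymptotic normality, which approximates families of independent copies \cite{KahnGuta,BGN}, or outputs of quantum Markov chains \cite{GutaKiukas}, by bosonic Gaussian states. Yamaguchi \textit{et al.}\ \cite{YMST} used it to convert independent copies of pure states by first estimating and then converting. We follow that strategy, and we borrow the idea of exchanging the state with a second system from \cite{GJK,YT}. Advantages of coherent processing over measurement are known for independent copies \cite{Li,Herasymenko}, and clustering states obey a bosonic central limit theorem in a weak sense \cite{GoderisVets}. Our main technical contribution is a coherent-state approximation of interacting ground states that holds in trace norm, in any dimension, and without a gapped path between the Hamiltonians being compared.

\section{The algorithm}

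Let $V=(\mathbb Z/L\mathbb Z)^D$ and $n=L^D$. Each site $j$ carries a qudit of fixed dimension and a parameter $x_j\in[-1,1]^m$. Probabilities refer to the uniform distribution of $x=(x_j)_{j\in V}$. Fix Hermitian operators $h^1(x),\dots,h^p(x)$ that act within a fixed distance of the origin and depend smoothly on the parameters there. Let $h^\nu_j(x)$ be obtained by translating both the sites and the parameters by $j$. We consider the equivariant Hamiltonians
\begin{equation}\label{eq:H}
H_\theta(x)=\sum_{j\in V}\sum_{\nu=1}^p\theta^\nu h^\nu_j(x),
\end{equation}
where $\theta\in[-1,1]^p$ is unknown. For example, the $h^\nu$ may span all terms of a given range that are polynomials of a given degree in $x$.

Fix $\gamma>0$. Let $\Theta$ be the set of all $\theta$ such that, for every $x$, $H_\theta(x)$ has a unique ground state $\psi_\theta(x)$ and a gap at least $\gamma$. We write $\rho_\theta(x)$ for its density matrix. The set $\Theta$ may depend on $n$ and need not be connected. Constants $c,C>0$ depend only on $D$, $m$, $\gamma$ and the $h^\nu$.

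The algorithm receives $x$, $y$ and one copy of $\psi_\theta(x)$. It has three steps, whose ingredients are constructed in the appendices.

\emph{Locate.} We partition a fine net of $\Theta$ at random into cells that are somewhat larger than the resolution attainable from one copy. Away from the cell boundaries, ground states in different cells are almost orthogonal. We can therefore measure the cell while hardly disturbing the state.

\emph{Prepare a reference.} We pick a point $\theta_0$ of this cell and prepare $\psi_{\theta_0}(y)$ on a second lattice. This state agrees closely with the target on small regions, but may be almost orthogonal to it.

\emph{Transfer the difference.} Throughout the cell, the ground states are close, up to a phase, to coherent states of $d=\operatorname{polylog}(n)$ collective modes:
\begin{equation}\label{eq:coh}
\psi_\theta(x)\simeq\exp\Big[\sum_{k=1}^d\alpha_k(\theta)(a_k^\dagger-a_k)\Big]\psi_{\theta_0}(x).
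\end{equation}
The operators $a_k=a_k(x)$ are known, and the unknown amplitudes $\alpha_k(\theta)$ \emph{do not depend on $x$}. Moreover, the Gram matrix $\Gamma_{kl}=\langle\psi_{\theta_0}(x)|a_ka_l^\dagger|\psi_{\theta_0}(x)\rangle$ is self-averaging, so the modes $b_k=a_k(y)$ of the second lattice have almost the same Gram matrix. We apply the beam splitter $e^{\pi Q/2}$, where
\begin{equation}\label{eq:Q}
Q=\sum_{k,l}M_{kl}(b_k^\dagger a_l-a_k^\dagger b_l),\qquad M=(\Gamma+\lambda)^{-1},
\end{equation}
and $\lambda>0$ is small. This moves the amplitudes to the second lattice without measuring them. We output that lattice.

\section{Error bounds and complexity}

\begin{theorem}\label{thm:main}
For the class \eqref{eq:H} and all large $n$, there is a set $\cT$ of parameter vectors, of probability at least $1-e^{-c\log^2n}$, with the following property. For all $x,y\in\cT$ there is a channel $\mathcal N_{x\to y}$ such that
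\begin{equation}\label{eq:main}
\sup_{\theta\in\Theta}\big\|\mathcal N_{x\to y}(\rho_\theta(x))-\rho_\theta(y)\big\|_1\le\epsilon ,
\end{equation}
where $\epsilon=\exp[-c(\log n)^{1/(D+1)}]$.
\end{theorem}

The proof occupies Appendices \ref{app:A}--\ref{app:E}. The main difficulty is that perturbation theory in $\theta-\theta_0$ is unavailable. Distant points of $\Theta$ can have almost the same ground states, and the segment between two points can leave $\Theta$. We derive \eqref{eq:coh} from the local closeness of the states themselves.

The next result shows that classical data cannot replace the copy.

\begin{theorem}\label{thm:mp}
Let $x,y\in\cT$. Let $\Theta'\subseteq\Theta$ be connected and contain two points whose ground states at $x$ have overlap at most $1/2$ in modulus. Suppose a procedure jointly measures $N\le(4\epsilon)^{-2}$ copies of $\psi_\theta(x)$ and prepares a state from the outcome. Then for some $\theta\in\Theta'$, its average output $\sigma$ satisfies
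\begin{equation}
1-\langle\psi_\theta(y)|\sigma|\psi_\theta(y)\rangle\ge\frac1{128N}.
\end{equation}
\end{theorem}

\begin{proof}
We use Le Cam's two-point method. By continuity and connectedness, there are $\theta,\theta'\in\Theta'$ with $\frac12\|\rho_\theta(x)-\rho_{\theta'}(x)\|_1=1/(2\sqrt N)$. The two outcome distributions then have total variation distance at most $1/2$. Theorem \ref{thm:main}, applied from $y$ to $x$, gives $\frac12\|\rho_\theta(y)-\rho_{\theta'}(y)\|_1\ge1/(4\sqrt N)$. The infidelities of any state with the two targets therefore sum to at least $1-|\langle\psi_\theta(y)|\psi_{\theta'}(y)\rangle|\ge1/(32N)$. Integrating over the common part of the outcome distributions, which has mass at least $1/2$, shows that the two average infidelities sum to at least $1/(64N)$.
\end{proof}

On such a family, a procedure that passes through classical data needs at least $1/(64\epsilon)$ copies to match \eqref{eq:main}. This exceeds every power of $\log n$.

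Theorem \ref{thm:main} makes no claim about running time, because the reference states may be hard to prepare. The following case is efficient.

\begin{theorem}\label{thm:time}
Let the $h^\nu$ be efficiently computable. Let $\Theta'\subseteq\Theta$ be a known box containing a known point $\theta_*$ for which $H_{\theta_*}(0)$ is a sum of single-site terms. For $x,y\in\cT$, a quantum algorithm running in time $n^{\mathcal O(p)}$ performs the conversion with error at most $2\epsilon$ for all $\theta\in\Theta'$.
\end{theorem}

\begin{proof}
Let $\theta$ range over a grid of spacing $n^{-2}$ in $\Theta'$. Adiabatic evolution from $(\theta_*,0)$ gives polynomial-size circuits preparing vectors $v_\theta(x)$ within $1/n$ of the ground states \cite{ATS}. Put $S_x=\sum_\theta|v_\theta(x)\rangle\langle\theta|$ and $G_x=S_x^\dagger S_x$. Controlled preparation block-encodes $S_x$ with polynomial normalization. Singular vector transformation \cite{GSLW} then efficiently implements the polar isometry of $S_x$, and its inverse, on the singular values above $1/n$. It maps $\sqrt{G_x}|\theta\rangle$ to $v_\theta(x)$ and back with error $\mathcal O(1/n)$, since the remaining singular values contribute a vector of norm at most $1/n$. The same holds for $y$.

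It remains to map $\sqrt{G_x}|\theta\rangle$ to $\sqrt{G_y}|\theta\rangle$, in dimension $n^{\mathcal O(p)}$. Hadamard tests estimate $G_x$ and $G_y$ to any inverse polynomial accuracy, with failure probability $1/n$. A semidefinite program finds the channel that minimizes the largest trace-norm error, which is at most $\epsilon+\mathcal O(1/n)$ by Theorem \ref{thm:main}. Any channel in this dimension can be compiled into $n^{\mathcal O(p)}$ gates. Passing from the grid to $\Theta'$ costs $\mathcal O(1/n)$.
\end{proof}

\section{Examples}

An interacting example in any dimension is the Ising model
\begin{equation}
H=-\sum_j(1+gx_j)X_j-\sum_{\langle ij\rangle}(J+J'x_ix_j)Z_iZ_j,
\end{equation}
with $g,J,J'$ unknown in a small box around zero. It is uniformly gapped \cite{BHM}, so Theorems \ref{thm:main} and \ref{thm:time} apply. The two models simulated in \cite{SB2} are not covered: one has no uniform gap, and the other has infinite range.

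Free spins show that the target cannot be arbitrary. For $H=-\sum_j(Z_j+gx_jX_j)$, the ground states with $g=0$ and $g=n^{-1/2}$ have squared overlap
\begin{equation}
\prod_j\cos^2\Big(\tfrac12\arctan\frac{x_j}{\sqrt n}\Big)=e^{-\sum_jx_j^2/(4n)+o(1)}.
\end{equation}
This tends to $e^{-1/12}$ for typical $x$. It tends to $e^{-1/4}$ for the target $y_j\equiv1$, and to $e^{-\kappa/12}$ for a typical target on $\kappa n$ sites. A channel cannot increase distinguishability. Hence Theorem \ref{thm:main} extends neither to all $y$, nor to lattices larger by a fixed factor $\kappa>1$.

The gap cannot simply be dropped either. Take $H=\sum_j(x_j-g)Z_j$ and generic $x,y$. Values of $g$ just above and just below $y_0$ give the same ground state at $x$ and orthogonal ones at $y$.

\section{Conclusion}

For finite-range equivariant systems with finitely many unknown constants and a unique, uniformly gapped ground state, one copy of a typical ground state can substitute asymptotically for one copy of any other. No classical measurement record has this property on the families of Theorem \ref{thm:mp}. We do not know the optimal error rate, or whether the result extends to power-law interactions and degenerate ground spaces.

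\appendix

\section{Conventions and standard bounds}\label{app:A}

Let $n$ be large, $\ell=\lceil\log^2n\rceil$, and let $B(j,s)$ be the ball of radius $s$ in the maximum metric. A quantity is \emph{negligible} if it is at most $e^{-c\ell}$, and $\approx$ denotes a negligible difference. Fixed roots and factors polynomial in $n$ preserve negligibility. We write $f\lesssim g$ or $f=\tO(g)$ for $|f|\le\ell^Cg+e^{-c\ell}$.

The \emph{distance} of two states on a region is the trace norm of the difference of their reduced states. An operator is \emph{local at $j$} if it is Hermitian, has norm at most one, and is supported in $B(j,C\ell^2)$, where $C$ may be any fixed constant. A ground state always means some $\psi_\theta(x)$ with $\theta\in\Theta$. If $\Omega$ is one, then $\omega$ denotes its expectation values. We use five standard facts.

(S1) If two unit vectors are at distance $t$ on a region, a unitary on its complement brings them within $\sqrt t$ in norm. This is Uhlmann's theorem.

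(S2) A state with energy $e$ above the ground energy is within $2\sqrt{e/\gamma}$ of the ground state in trace norm. The ground states of $H$ and $H'$ are within $4\|H-H'\|/\gamma$.

(S3) For operators whose supports are a distance $s$ apart, $|\omega(AA')-\omega(A)\omega(A')|\le Cn^2e^{-cs}\|A\|\|A'\|$ \cite{HK}.

(S4) Let $\Omega$ be the ground state of $H$, let $A(\tau)=e^{i\tau H}Ae^{-i\tau H}$, and let $T$ be a centered Gaussian variable of variance $s$. Following \cite{HW}, define
\[
\cW A=\mathbb E_T\,A(T),\qquad \cG A=-i\,\mathbb E_T\int_0^TA(\tau)\,d\tau .
\]
Direct computation, using the gap, the stationarity of $\omega$ and the symmetry of $T$, gives
\begin{gather}
\|(\cW A-\omega(A))\Omega\|\le e^{-s\gamma^2/2}\|A\|,\label{eq:W}\\
A-\cW A=[H,\cG A],\qquad \omega(\cG A)=0,\label{eq:G}\\
\omega([K,\cG A])=\omega([A,\cG K]).\label{eq:sym}
\end{gather}
For Hermitian $A$, the operator $\cW A$ is Hermitian and $\cG A$ is anti-Hermitian. Except in (S5), we take $s=\ell$, discard $|T|>\ell$, and restrict $H$ to the $C\ell$-neighborhood of the support of $A$. By the Lieb--Robinson bound \cite{LR,HK} this causes negligible errors. Both maps then enlarge supports by $\mathcal O(\ell)$, and $\|\cG A\|\le\ell\|A\|$. Write $H=\sum_ih_i$, with ground energy $E$, and put $Z_i=\cW h_i-\omega(h_i)$. Since $H$ is conserved,
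\begin{equation}\label{eq:Z}
H-E\approx\sum_iZ_i,\qquad Z_i\Omega\approx0 .
\end{equation}

(S5) If $x$ and $x'$ differ only at site $i$, then $\psi_\theta(x)$ and $\psi_\theta(x')$ are at distance at most $Ce^{-cs}$ outside $B(i,s)$; compare \cite{DS}. Indeed, along the segment from $x$ to $x'$, Eqs.~\eqref{eq:W} and \eqref{eq:G} give $\dot\Omega=-(\cG\dot H)\Omega+\mathcal O(e^{-cs})$. Discarding $|T|>cs$ shows that $\cG\dot H$ is within $Ce^{-cs}$ of an anti-Hermitian operator on $B(i,s)$.

\section{Comparing two ground states locally}\label{app:B}

The first lemma uses the decoupling argument of approximate error correction \cite{SW}. It replaces an operator that is small on $\Omega$ by one that is small in norm.

\begin{lemma}\label{lem:create}
Let $\Omega$ be a ground state, let $A$ be supported in $B(j,s)$ with $\|A\|\le n$, and put $v=(A-\omega(A))\Omega$. There is an operator $a$ on $B(j,s+\ell)$ with $\|a\|\le\|v\|$, $a^\dagger\Omega\approx v$ and $a\Omega\approx0$.
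\end{lemma}

\begin{proof}
By (S3) there is a negligible $\zeta$ such that every contraction $O$ outside $B(j,s+\ell)$ satisfies
\[
|\langle\Omega|O|v\rangle|\le\zeta,\qquad|\langle v|O|v\rangle-\|v\|^2\omega(O)|\le\zeta .
\]
If $\|v\|\le\zeta^{1/4}$, take $a=0$. Otherwise put $e=v/\|v\|$ and add two qubits. The vectors $(|00\rangle\Omega+|10\rangle e)/\sqrt2$ and $(|00\rangle+|11\rangle)\Omega/\sqrt2$ are at negligible distance on the first qubit together with the exterior of the ball. By (S1), there is an isometry $J$ from the ball to the second qubit and the ball, with $J\Omega\approx|0\rangle\Omega$ and $Je\approx|1\rangle\Omega$. Take $a=\|v\|\,J^\dagger(|0\rangle\langle1|\otimes1)J$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $\Omega$ be a ground state and $\psi$ any unit vector. Let $Z$ be Hermitian and supported in $B(j,s)$, with $\|Z\|\le C$ and $Z\psi\approx0$. If $\Omega$ and $\psi$ are at distance $t$ on $B(j,s+\ell)$, then $\omega(|Z|)\lesssim t^2$. In particular, $|\omega(Z)|\lesssim t^2$ and $\|Z\Omega\|\lesssim t$.
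\end{lemma}

\begin{proof}
We may assume $\|Z\|\le1$ and $t\le1$. By (S1) we may also assume $\psi=\Omega+\xi$ with $\|\xi\|^2\le t$. Put $w=\omega(|Z|)$. Lemma \ref{lem:create} gives $a$ with $\|a\|^2\le w$, $a\Omega\approx0$ and $(|Z|-w-a^\dagger)\Omega\approx0$. Take the inner product of the last relation with $\psi$. Since $|Z|\psi\approx0$ and $a\psi\approx a\xi$,
\[
-w\langle\psi|\Omega\rangle\approx\langle\psi|a^\dagger|\Omega\rangle\approx\langle\psi|a^\dagger|\psi\rangle-\langle\xi|a^\dagger|\xi\rangle .
\]
Both terms on the right are at most $\|a\|t$ up to negligible errors, the first because $\omega(a^\dagger)\approx0$. As $|\langle\psi|\Omega\rangle|\ge1/2$, we obtain $w\le4t\sqrt w+e^{-c\ell}$.
\end{proof}

Now fix $\theta_0\in\Theta$. Let $\Omega,\omega,H,\cW,\cG,Z_i$ refer to $H_{\theta_0}(x)$, and let a label $\theta$ denote the same objects for $H_\theta(x)$. Let $t_j=t_j^\theta(x)$ be the distance between $\Omega$ and $\psi_\theta$ on $B(j,\ell^3)$.

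\begin{lemma}\label{lem:lin}
For $\theta\in\Theta$ there are operators $a_i^\theta$ on $B(i,C\ell)$, depending measurably on the parameters in $B(i,\ell^3)$ only, such that $a_i^\theta\Omega\approx0$, and $\|a^\theta_i\|\lesssim t_j$ whenever $i\in B(j,\ell^3/2)$. With $a^\theta=\sum_ia_i^\theta$, every $A$ local at $j$ satisfies
\begin{align}
\omega_\theta(A)-\omega(A)&=\omega(\cW_\theta A-A)+\tO(t_j^2)\label{eq:lin1}\\
&=\omega([A,a^{\theta\dagger}-a^\theta])+\tO(t_j^2).\label{eq:lin2}
\end{align}
\end{lemma}

\begin{proof}
Equation \eqref{eq:lin1} is Lemma \ref{lem:quad} with $\psi=\psi_\theta$ and $Z=\cW_\theta A-\omega_\theta(A)$. Exchanging the two states in \eqref{eq:lin1}, and using \eqref{eq:G} and \eqref{eq:Z}, gives
\begin{equation}\label{eq:lin3}
\omega_\theta(A)-\omega(A)=\sum_i\omega_\theta([Z_i,\cG A])+\tO(t_j^2).
\end{equation}
Only sites $i$ within $\mathcal O(\ell^2)$ of $j$ contribute.

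Let $r_i$ be the distance of the two states on $B(i,C\ell)$, so that $r_i\le t_j$ for $i\in B(j,\ell^3/2)$. Lemma \ref{lem:quad} with the states exchanged gives $\|Z_i\psi_\theta\|\lesssim r_i$. Apply Lemma \ref{lem:create} to $\psi_\theta$ and $Z_i$, and let $K_i$ be the resulting operator plus its adjoint. Then apply it to $\Omega$ and $\cG K_i$ to define $a_i^\theta$. We obtain $\|K_i\|,\|a_i^\theta\|\lesssim r_i$, $a_i^\theta\Omega\approx0$, and
\begin{equation}\label{eq:rel}
\begin{aligned}
K_i\psi_\theta&\approx(Z_i-\omega_\theta(Z_i))\psi_\theta,\\
(a_i^{\theta\dagger}-a_i^\theta)\Omega&\approx(\cG K_i)\Omega .
\end{aligned}
\end{equation}
If $Y$ is Hermitian or anti-Hermitian, the expectation of a commutator with $Y$ depends only on the action of $Y$ on the state. Hence
\begin{align*}
\omega_\theta([Z_i,\cG A])&\approx\omega_\theta([K_i,\cG A])=\omega([K_i,\cG A])+\tO(t_j^2),\\
\omega([K_i,\cG A])&\approx\omega([A,\cG K_i])\approx\omega([A,a_i^{\theta\dagger}-a_i^\theta]),
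\end{align*}
where we used \eqref{eq:sym}. Inserting this into \eqref{eq:lin3} proves \eqref{eq:lin2}.

To obtain the stated dependence on $x$, choose $K_i$ and $a_i^\theta$ after rounding the parameters in $B(i,\ell^3)$ to precision $e^{-\ell}$ and setting the others to zero. The norm bounds, the relation $a_i^\theta\Omega\approx0$ and \eqref{eq:rel} involve only reduced states and Hamiltonian terms in $B(i,C\ell)$. By (S2) and (S5) these change negligibly, so all the relations still hold at $x$.
\end{proof}

\section{Typical parameters}\label{app:C}

Let $\bar t_j\ge t_j$ be the distance between $\psi_{\theta_0}(x)$ and $\psi_\theta(x)$ on $B(j,3\ell^3)$. Define a pseudometric on $\Theta$ by
\[
\Delta(\theta_0,\theta)=\big(n\,\mathbb E_x\,\bar t_j^{\,2}\big)^{1/2}.
\]
By equivariance it does not depend on $j$. We first show that rare patterns of the disorder cannot hide a large difference.

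\begin{lemma}\label{lem:unif}
If $\Delta(\theta_0,\theta)\le n^{1/4}$, then for all $x$ and $j$,
\[
t_j(x)\le\delta:=\exp[-c(\log n)^{1/(D+1)}].
\]
\end{lemma}

\begin{proof}
Let $s=\lfloor c_1(\log n)^{1/(D+1)}\rfloor$. We first treat balls of radius $3s$. Given $x$, the set of $x'$ whose coordinates in $B(j,4s)$ are within $e^{-s}$ of those of $x$ has probability at least $e^{-Cs^{D+1}}\ge n^{-1/4}$, if $c_1$ is small. Since $\mathbb E\,\bar t_j^{\,2}\le n^{-1/2}$, it contains a point with $\bar t_j(x')\le n^{-1/8}$. Move from $x'$ to $x$, using (S2) inside $B(j,4s)$ and (S5) for each site outside. It follows that the two ground states are at distance at most $e^{-cs}$ on $B(j,3s)$, for all $x$ and $j$.

Next let $x,x'$ differ only at $i$. By (S5) and (S1), a unitary $U$ on $B(i,s)$ maps $\psi_{\theta_0}(x)$ to within $e^{-cs}$ of $\psi_{\theta_0}(x')$. We claim that the same $U$ works for $\theta$. On $B(i,3s)$, consecutive members of the list
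\[
U\psi_\theta(x),\quad U\psi_{\theta_0}(x),\quad\psi_{\theta_0}(x'),\quad\psi_\theta(x')
\]
are at distance at most $e^{-cs}$. A term of $H_\theta(x')$ centered at distance $s'>2s$ from $i$ commutes with $U$, and by (S5) its expectations in $\psi_\theta(x)$ and $\psi_\theta(x')$ differ by at most $Ce^{-cs'}$. Summing over all terms, the energy of $U\psi_\theta(x)$ exceeds the ground energy of $H_\theta(x')$ by at most $Cs^De^{-cs}$. By (S2), the claim holds in trace norm with a smaller $c$.

Finally, start from a point where $\bar t_j\le n^{-1/4}$, and change the parameters in $B(j,2\ell^3)$ to those of $x$ one site at a time. Up to an error $C\ell^{3D}e^{-cs}$, both ground states undergo the same unitary, which is supported in $B(j,3\ell^3)$. Thus $\bar t_j$ grows by at most $C\ell^{3D}e^{-cs}$. By (S5), changing the remaining parameters affects $t_j$ negligibly.
\end{proof}

Put $R=\delta^{-1/9}$ and $R_0=\ell^{3D}$, so that $R_0\le R\le n^{1/4}$. Fix an $n^{-2}$-net $\cM\subseteq\Theta$ for the Euclidean metric, with $|\cM|\le n^C$.

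\begin{lemma}\label{lem:typ}
There is a set $\cT$, whose complement has negligible probability, such that the following hold for all $x,y\in\cT$ and $\theta_0,\theta,\theta'\in\cM$.

(a) If $\Delta(\theta_0,\theta)\le R$, then $\sum_jt_j^\theta(x)^2\lesssim R^2$.

(b) If also $\Delta(\theta_0,\theta')\le R$, then the values of $\omega(a^\theta a^{\theta'\dagger})$ at $x$ and at $y$ are $\tO(R^2)$ and differ by $\tO(R\delta)$.

(c) If $\Delta(\theta_0,\theta)\ge R_0$, then $\langle\psi_{\theta_0}(x)|\psi_\theta(x)\rangle\approx0$.
\end{lemma}

\begin{proof}
We have $\omega(a^\theta a^{\theta'\dagger})\approx\sum_jg_j$, where $g_j=\omega([a_j^\theta,a^{\theta'\dagger}])$ obeys $|g_j|\lesssim t_j^\theta t_j^{\theta'}$. By (S5) and Lemma \ref{lem:lin}, each of $t_j,\bar t_j,g_j$ is, up to a negligible error, a function of the parameters in $B(j,4\ell^3)$. Color the sites with $\mathcal O(\ell^{3D})$ colors so that sites of equal color are more than $10\ell^3$ apart. Within one color these functions are independent.

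For independent variables with $|Y_j|\le b$, Bernstein's inequality gives
\[
\Big|\sum_j(Y_j-\mathbb EY_j)\Big|\le C\Big(\ell b\sum_j\mathbb E|Y_j|\Big)^{1/2}+C\ell b
\]
except with negligible probability. Let $\cT$ be the set on which this holds for $t_j^2$, $\bar t_j^{\,2}$ and $g_j$, for every color and every relevant choice of points in $\cM$. Part (a) follows with $b=4$. Part (b) follows with $b\lesssim\delta^2$, by Lemma \ref{lem:unif}, and $\sum_j\mathbb E|g_j|\lesssim R^2$.

For (c), the largest color class $S$ has $\sum_{j\in S}\mathbb E\,\bar t_j^{\,2}\ge c\ell^{3D}$, so $\sigma^2:=\sum_{j\in S}\bar t_j^{\,2}\ge\ell^2$ on $\cT$. Choose Hermitian contractions $A_j$ on $B(j,3\ell^3)$ with $\omega_\theta(A_j)-\omega(A_j)=\bar t_j$. The means of $Y=\sum_{j\in S}\bar t_jA_j$ in the two states differ by $\sigma^2$.

Expand the centered moment of $Y$ of order $2\ell$ in either state. By (S3), it differs from the moment for independent $A_j$ by at most $(Cn)^{2\ell+2}e^{-c\ell^3}$, which is negligible. By Hoeffding's bound it is therefore at most $(C\ell\sigma^2)^\ell$. Thus $Y$ deviates from its mean by $\sigma^2/2$ with probability at most $(4C\ell/\sigma^2)^\ell$. A spectral projector of $Y$ separates the two states with negligible error, which proves (c).
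\end{proof}

\section{Coherent states and the beam splitter}\label{app:D}

Let $\cU\subseteq\cM$ have $\Delta$-diameter at most $R$, and fix $\theta_0\in\cU$.

\begin{lemma}\label{lem:coh}
There are $d\le\ell^C$ points $\theta_1,\dots,\theta_d\in\cU$ and a map $\alpha:\cU\to[-1,1]^d$, all independent of $x$, with the following property. Put $a_k=a^{\theta_k}(x)$ and
\[
X_\alpha=\sum_k\alpha_k(a_k^\dagger-a_k),\qquad\phi_\alpha(x)=e^{X_\alpha}\Omega .
\]
For $x\in\cT$ and $\theta\in\cU$, the states $\psi_\theta(x)$ and $\phi_{\alpha(\theta)}(x)$ are within $\tO(R\delta)$ in trace norm.
\end{lemma}

\begin{proof}
Let $P(\theta)$ be the vector of monomials in $\theta$ of degree at most $\ell^{2D+2}$. Choose $\theta_1,\dots,\theta_d\in\cU$ so that the $P(\theta_k)$ form a basis of the span of $P(\cU)$ with maximal volume, that is, a barycentric spanner \cite{AK}. By Cramer's rule, $P(\theta)=\sum_k\alpha_k(\theta)P(\theta_k)$ with $|\alpha_k(\theta)|\le1$.

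For $A$ local at $j$, the operator $\cW_\theta A$ involves times at most $\ell$ and a Hamiltonian of norm $\mathcal O(\ell^{2D})$ that is linear in $\theta$. By Taylor expansion, it is a polynomial in $\theta$ of degree $\ell^{2D+2}$ up to a negligible error. Hence
\[
\cW_\theta A-A\approx\sum_k\alpha_k(\theta)(\cW_{\theta_k}A-A).
\]
Put $u_j=t_j^\theta+\sum_kt_j^{\theta_k}$. Lemmas \ref{lem:unif} and \ref{lem:typ} give
\begin{equation}\label{eq:u}
u_j\lesssim\delta,\qquad\sum_ju_j^2\lesssim R^2 .
\end{equation}
With $X=X_{\alpha(\theta)}$, Eqs.~\eqref{eq:lin1} and \eqref{eq:lin2} yield
\begin{equation}\label{eq:first}
\omega_\theta(A)-\omega(A)=\omega([A,X])+\tO(u_j^2).
\end{equation}

Each of the first $\ell$ nested commutators of $A$ with $X$ enlarges the support by $\mathcal O(\ell)$ and multiplies the norm by at most $\tO(u_j)\le1/2$. Since $X$ is anti-Hermitian, each Taylor remainder of $e^{\mp X}Ae^{\pm X}$ is bounded by the norm of the next commutator. So this operator is supported in $B(j,C\ell^2)$ up to a negligible error, and
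\begin{equation}\label{eq:conj}
e^{\mp X}Ae^{\pm X}=A\pm[A,X]+\tO(u_j^2).
\end{equation}
Both statements hold for every $X_\alpha$ with $\alpha\in[-1,1]^d$.

Let $\psi=e^{-X}\psi_\theta$. We have $\omega_\theta([A,X])=\omega([A,X])+\tO(u_j^2)$, so \eqref{eq:first} and \eqref{eq:conj} show that $\psi$ and $\Omega$ are at distance $\tO(u_j^2)$ on $B(j,C\ell^2)$. Also $e^{-X}Z_j^\theta e^X\psi\approx0$. Lemma \ref{lem:quad} therefore gives $\omega(e^{-X}Z_j^\theta e^X)\lesssim u_j^4$. By \eqref{eq:Z} and \eqref{eq:u}, the energy of $e^X\Omega$ exceeds the ground energy of $H_\theta$ by $\tO(R^2\delta^2)$. Now apply (S2).
\end{proof}

\begin{lemma}\label{lem:bs}
Let $x,y\in\cT$, and define $Q$ by \eqref{eq:Q} with $\lambda=R^2\delta^{2/3}$. For every $\alpha\in[-1,1]^d$,
\[
\big\|e^{\pi Q/2}\phi_\alpha(x)\otimes\phi_0(y)-\phi_0(x)\otimes\phi_\alpha(y)\big\|\lesssim R^2\delta^{1/3}.
\]
\end{lemma}

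\begin{proof}
Put $\eta=R^2\delta\le1$. By \eqref{eq:u}, $\sum_ju_j^3\lesssim\eta$. Applying \eqref{eq:conj} term by term gives $e^{-X_\alpha}a_ke^{X_\alpha}=a_k+[a_k,X_\alpha]+\tO(\eta)$. The commutator is a sum of terms on $B(j,C\ell)$ of norm $\tO(u_j^2)$. Its mean in $\Omega$ is $(\Gamma\alpha)_k$ up to a negligible error. By (S3), its variance is $\tO(\sum_ju_j^4)\lesssim\eta^2$. As $a_k\Omega\approx0$,
\begin{equation}\label{eq:eig}
\|(a_k-(\Gamma\alpha)_k)\phi_\alpha\|\lesssim\eta .
\end{equation}
Similarly, \eqref{eq:conj} gives $\langle\phi_\alpha|[a_k,a_l^\dagger]|\phi_\alpha\rangle=\Gamma_{kl}+\tO(\eta)$.

For $z\in\mathbb C^d$, put $a^\dagger(z)=\sum_kz_ka_k^\dagger$, with adjoint $a(z)$. We have $\Gamma\ge0$ and $\|\Gamma\|\lesssim R^2$, so $|z^\dagger\Gamma\alpha|^2\lesssim R^2z^\dagger\Gamma z$. Writing $aa^\dagger=a^\dagger a+[a,a^\dagger]$, we find
\begin{equation}\label{eq:cre}
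\|a^\dagger(z)\phi_\alpha\|^2\lesssim R^2z^\dagger\Gamma z+\eta|z|^2 .
\end{equation}
In particular $\|a_k^\dagger\phi_\alpha\|\lesssim R^2$. By Lemma \ref{lem:typ}(b), the bounds \eqref{eq:eig} and \eqref{eq:cre} also hold for $b_k$ and $\phi_\alpha(y)$, with the same $\Gamma$.

Consider $\Psi(\beta)=\phi_{\alpha\cos\beta}(x)\otimes\phi_{\alpha\sin\beta}(y)$, and put $F(z)=\cos\beta\,b^\dagger(z)-\sin\beta\,a^\dagger(z)$. Then
\[
\Psi'=F(\alpha)\Psi+(\sin\beta\,a(\alpha)-\cos\beta\,b(\alpha))\Psi .
\]
By \eqref{eq:eig}, the last two terms cancel up to $\tO(\eta)$. Using \eqref{eq:eig} again, together with $\|M\|\le1/\lambda$,
\[
Q\Psi=F(M\Gamma\alpha)\Psi+\tO(R^2\eta/\lambda).
\]
The vector $z=\alpha-M\Gamma\alpha=\lambda M\alpha$ obeys $|z|^2\le d$ and $z^\dagger\Gamma z\le\lambda d$. By \eqref{eq:cre},
\[
\|\Psi'-Q\Psi\|\lesssim R\sqrt\lambda+\sqrt\eta+R^2\eta/\lambda\lesssim R^2\delta^{1/3}.
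\]
Since $M$ is Hermitian, $Q$ is anti-Hermitian. Integrating the derivative of $e^{-\beta Q}\Psi(\beta)$ over $[0,\pi/2]$ proves the claim.
\end{proof}

\section{Error bound derivation}\label{app:E}

We prove Theorem \ref{thm:main}, with $\cT$ from Lemma \ref{lem:typ}. We use the padded decomposition theorem \cite{Bartal}: a finite pseudometric space $\cM$ has a random partition into cells of diameter at most $R$, such that any given ball of radius $R_0$ meets more than one cell with probability at most $CR_0\log(2|\cM|)/R$. Apply it to $(\cM,\Delta)$. Call $\theta$ \emph{interior} if the ball of radius $R_0$ around it lies in its cell $\cU(\theta)$. Each $\theta\in\cM$ is interior except with probability $\tO(1/R)$.

Fix the partition, and add a register that holds a cell label. For interior $\theta$, compare the two families of vectors
\[
|0\rangle\otimes\psi_\theta(x)\qquad\text{and}\qquad|\cU(\theta)\rangle\otimes\psi_\theta(x).
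\]
Their Gram matrices $G,G'$ agree within cells. By Lemma \ref{lem:typ}(c) they differ negligibly between cells. They have polynomial size, so $\|\sqrt G-\sqrt{G'}\|\le\|G-G'\|^{1/2}\approx0$. By polar decomposition, one unitary maps the first family to the second with negligible error.

The channel $\mathcal N_{x\to y}$ draws the partition, applies this unitary and measures the label. For the cell obtained, it prepares $\psi_{\theta_0}(y)$, applies $e^{\pi Q/2}$ and outputs the second lattice.

If $\theta$ is interior, Lemma \ref{lem:bs} and Lemma \ref{lem:coh}, used at both $x$ and $y$, bound the error by $\tO(R^2\delta^{1/3})$. Otherwise the error is at most $2$. Averaging over the partition, the error for every $\theta\in\cM$ is
\[
\tO(R^2\delta^{1/3}+R^{-1})=\tO(\delta^{1/9}).
\]
By (S2), replacing any $\theta\in\Theta$ by the nearest point of $\cM$ changes both ground states by $\mathcal O(1/n)$. Decreasing $c$ absorbs this term and the logarithmic factors, which proves \eqref{eq:main}. \qed

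\end{document}
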